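# Horizon-Independent Sample Complexity of Stochastic Tubes for I.I.D. Disturbances and Chance Constraints of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven stochastic predictive control tightens constraints by passing recorded disturbance sequences through a data-based representation of the plant. We ask how many sequences are needed for the tubes to be accurate for all linear plants, feedback gains and prediction steps at once. Without recombining the records, the usual quantile rule needs a number that grows at least linearly with the horizon. For i.i.d. disturbances, we show that resampling the individual measurements removes this dependence completely. For fixed disturbance dimension and a fixed number of inequalities per chance constraint, $O(\varepsilon^{-2}\log(2/\beta))$ sequences of horizon length give accuracy $\varepsilon$ with confidence $1-\beta$, for every disturbance law. At a fixed risk level, this order is optimal even for one known scalar plant. The bound on the number of inequalities cannot be dropped.

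## I. INTRODUCTION

Tube-based stochastic model predictive control (MPC) replaces chance constraints by tightened constraints on a nominal prediction. The tightening is determined by quantiles of the prediction error. Kerz, Teutsch, Brüdigam, Leibold and Wollherr [1] obtain these quantiles without a plant model or a disturbance model. They record $N_\mathrm{S}$ disturbance sequences of horizon length $L$, map them to state errors through Hankel matrices, and take sample quantiles.

In this construction, the disturbance record is separate from the map applied to it. The same record serves every prediction step and constraint. It also serves the terminal set, which is itself built from a tightened set. A designer may reuse it after retuning the gain, or for another plant exposed to the same disturbance. A guarantee for one constraint fixed in advance does not cover such reuse. This raises the question: *how long must one disturbance record be to give accurate tubes for every linear system simultaneously?*

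#### Related work

The tightening in [1] follows Lorenzen et al. [2] and uses sampling and discarding [3], which treats each sequence as one observation. For optimized disturbance feedback, Zhang et al. [4] bound the number of support scenarios by $q(rL+1)$, for $q$ inequalities and disturbance dimension $r$. Their sample size, like that of Vapnik–Chervonenkis (VC) theory, is of order $L$ sequences, or $L^2$ measurements. Calafiore [5] uses whole error trajectories to certify safety jointly over the horizon, which is a different guarantee from ours.

Our estimator is the bootstrap [6]. For one prescribed statistic, Romano and Shaikh [7] study when resampling is valid uniformly in the underlying law. Uniformity over events has been studied for product distributions with $L$ possibly different marginals. Exchanging one marginal at a time, as done by Cai and Daskalakis [8] and by Holzman, Moran and Shlimovich [9], gives order $L^2/\varepsilon^2$ samples per marginal. Guo et al. [10] obtain $L/\varepsilon^2$ times logarithmic factors for strongly monotone problems. Neither rate corresponds to a bounded number of sequences.

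#### Contribution

For i.i.d. disturbances and fixed $r$ and $q$, we prove that $N$ measurements determine all linear chance constraints over $L$ steps with error $O(\sqrt{L/N})$. There is no logarithmic factor, and no assumption on moments, densities, plant order or stability. With $N=N_\mathrm{S}L$, the horizon cancels. We give a matching lower bound. We also show that the statement fails for general convex or monotone events, so it cannot follow from either property alone.

The proof uses the exchange argument of [8], [9] in a particular order, so that the disturbances not yet exchanged smooth the event. The key step shows that the smoothed probability is almost affine on all but a few tail scales of the disturbance. The exceptional scales do not depend on the plant.

#### Outline

Section II states the problem, and Section III collects known tools. Section IV presents the tightening and its guarantee, which Section V proves. Section VI gives lower bounds, and Section VII concludes.

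### NOTATION

We write $\mathbb N_a^b=\{a,\dots,b\}$. Vector inequalities are componentwise, and $\preceq$ is the semidefinite order. For a law $P$, we write $Ph=\int h\,dP$, and $P^L$ is the $L$-fold product. The expectation of $X$ restricted to an event $\mathcal A$ is $\mathbb E[X;\mathcal A]$. The concentration function of a real random variable is $Q(X,\rho)=\sup_t\Pr(t\le X\le t+\rho)$. Constants denoted by $C$ or hidden in $\lesssim$ and $O(\cdot)$ depend only on $r$ and $q$.

## II. PROBLEM SETUP

Consider $x^+=Ax+Bu+Ed$ with $d\in\mathbb R^r$ and $u=Kx+v$. As in [1], the state predicted $l$ steps ahead is a nominal state $z$ plus the error

$$e_l=\sum_{j=1}^{l}(A+BK)^{l-j}Ed_j. \tag{1}$$

With exact and sufficiently exciting data, [1] evaluates this linear map from Hankel matrices. Let $\mathcal X=\{x\mid Gx\le g\}$ be given by at most $q$ inequalities. The exact tube at level $p$ consists of the sets

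$$\mathcal Z_l(p)=\{z\mid \Pr(z+e_l\in\mathcal X)\ge p\},\qquad l\in\mathbb N_1^L. \tag{2}$$

Row-wise tightening corresponds to $q=1$, however many rows there are. Joint chance constraints correspond to $q>1$.

### A. Available data

**Assumption 1.** The disturbances are i.i.d. with an unknown law $P$ on $\mathbb R^r$. A record of $N$ independent measurements from $P$ is available, and future disturbances are independent of it.

The empirical law of the record is $\hat P$. For $N_\mathrm{S}$ sequences of length $L$, we have $N=N_\mathrm{S}L$. Independence within each sequence is what permits resampling. The quantile rule of [1] does not need it.

### B. Desired properties

Fix $p\in(1/2,1)$ and $0<\varepsilon\le(1-p)/4$.

**Definition 1.** A set $\tilde{\mathcal Z}_l$ is *safe* if $\tilde{\mathcal Z}_l\subseteq\mathcal Z_l(p)$. It is *$\varepsilon$-accurate* if

$$\mathcal Z_l(p+\varepsilon)\subseteq\tilde{\mathcal Z}_l\subseteq\mathcal Z_l(p).$$

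We want a single event of probability at least $1-\beta$ on which the computed sets are $\varepsilon$-accurate for all $A,B,E,K,\mathcal X$ and $l\le L$. To this end, define

$$\Delta=\sup_{\substack{M_1,\dots,M_L\in\mathbb R^{q\times r}\\ t\in\mathbb R^q}}\Big|(\hat P^L-P^L)\Big\{\sum_{j=1}^LM_jd_j\le t\Big\}\Big|. \tag{3}$$

Every event in (2) has this form. So do input constraints, and constraints under time-varying gains or affine disturbance feedback.

## III. PROBABILISTIC TOOLS

We use three known results. The first is Esseen's inequality [11], which holds with an absolute constant:

$$Q(X,\rho)\lesssim\rho\int_0^{1/\rho}|\mathbb Ee^{i\omega X}|\,d\omega. \tag{4}$$

For the second, let $\mathcal F$ consist of all mixtures of the functions $\pm\mathbf 1_\Pi$, where $\Pi\subseteq\mathbb R^r$ is given by at most $q$ linear inequalities. These sets form a VC class. By [12, Thm. 2.6.9], there is $\alpha=\alpha(r,q)\in(0,1)$ such that the logarithm of the $L^2$ covering number of $\mathcal F$ at radius $s\le1$ is $O(s^{-2+2\alpha})$, under every probability measure. Dudley's entropy bound [12, Cor. 2.2.8] then gives

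$$\mathbb E\sup\Big\{\Big|\sum_{i=1}^n\sigma_if(x_i)\Big| : f\in\mathcal F,\ \max_i|f(x_i)|\le\delta\Big\}\lesssim\delta^\alpha\sqrt n \tag{5}$$

for any points $x_i$, independent uniform signs $\sigma_i$, and $0<\delta\le1$.

The third is a consequence of Bousquet's inequality [13]. Let $Z=\sup_h|(\hat P-P)h|$ over a countable class of $[0,1]$-valued functions with variances at most $v$. With probability at least $1-e^{-s}$,

$$Z\le2\mathbb EZ+\sqrt{2vs/N}+2s/N. \tag{6}$$

## IV. RESAMPLED STOCHASTIC TUBES

Let $\hat{\mathcal Z}_l(p)$ denote the set (2) when the disturbances have law $\hat P$.

**Algorithm 1 (Offline tightening).**

1. Pool all recorded measurements to form $\hat P$.
2. Let $d_1,\dots,d_L$ be independent draws from $\hat P$, and propagate them through (1).
3. Return the sets $\hat{\mathcal Z}_l(p+\varepsilon/2)$ for $l\in\mathbb N_1^L$.

**Theorem 1 (Uniform accuracy).** Under Assumption 1, for all $P$, $L$, $N$ and $\beta\in(0,1)$, with probability at least $1-\beta$,

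$$\Delta\le C(r,q)\sqrt{\frac{L\log(2/\beta)}{N}}.$$

**Corollary 1 (Horizon-independent number of sequences).** Let Assumption 1 hold with $N=N_\mathrm{S}L$ and

$$N_\mathrm{S}\ge4C(r,q)^2\,\varepsilon^{-2}\log(2/\beta).$$

With probability at least $1-\beta$, Algorithm 1 is $\varepsilon$-accurate simultaneously for all plants of any order, all gains, all $l\le L$, and all constraints with at most $q$ inequalities. In particular, these may be chosen after seeing the record.

*Proof.* Theorem 1 gives $\Delta\le\varepsilon/2$, which implies both inclusions in Definition 1. ∎

**Remark 1.** For $q=1$, the returned sets are half-spaces, so the online problem of [1] remains a quadratic program. For $q>1$, every polytopic subset is safe. A further robust tightening against measurement noise preserves the inclusions, because the Pontryagin difference is monotone in its first argument. Probabilities under $\hat P^L$ can be approximated by simulation, which needs no further measurements.

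## V. HORIZON-INDEPENDENT ACCURACY

We first reduce Theorem 1 to a convenient case. Average the indicator in (3) over thresholds in $t+[0,\eta]^q$. The result is continuous and tends pointwise to the indicator as $\eta\downarrow0$. Hence $\Delta$ is also the supremum over these continuous test functions. It follows that we may restrict (3) to matrices with nonzero rows, and that $\Delta$ is lower semicontinuous under weak convergence of the two laws.

Now replace each measurement $d$ by $d\,\mathbf 1\{\|d\|\le1/\eta\}+\eta w$, with independent $w$ uniform on the unit ball. Both the true and the empirical law converge weakly as $\eta\downarrow0$. By Fatou's lemma, it suffices to treat $P$ with a density and bounded support. We assume this, and nonzero rows, throughout the section.

### A. Exchanging one disturbance at a time

A list of matrices *covers $M_0$ $m$ times* if it contains $m$ disjoint groups with the following property. Each group has at most $qr$ members, and $M_0$ is a linear combination of them with coefficients in $[-1,1]$.

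Let $\mathcal H_m$ consist of all functions

$$h(x)=\Pr(M_0x+S\le t),\qquad S=\sum_{i\ge1}M_id_i, \tag{7}$$

where the $d_i\sim P$ are independent and the finite list $(M_i)_{i\ge1}$ covers $M_0$ $m$ times. Put

$$Z_m=\sup_{h\in\mathcal H_m}|(\hat P-P)h|.$$

This is nonincreasing in $m$. Each supremum can be taken over a countable subclass, since the functions are continuous for $m\ge1$ and $Z_0$ is a supremum over polyhedra.

**Lemma 1.** $\Delta\le qr\sum_{m=0}^{L-1}Z_m$.

*Proof.* From $M_1,\dots,M_L$, select a basis of their span with maximal volume, as in the construction of Auerbach bases. By Cramer's rule, every remaining matrix has coefficients in $[-1,1]$ in this basis. Remove the basis and repeat. In the order of removal, $M_j$ is covered $\lfloor(j-1)/(qr)\rfloor$ times by its predecessors. In this order, write

$$\hat P^L-P^L=\sum_{j=1}^LP^{j-1}\otimes(\hat P-P)\otimes\hat P^{L-j}.$$

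In the $j$th term, fixing the last $L-j$ disturbances only shifts $t$. Its absolute value on an event in (3) is therefore at most $Z_{\lfloor(j-1)/(qr)\rfloor}$. ∎

Our goal is now $\mathbb EZ_m\lesssim((m+1)N)^{-1/2}$.

### B. Tail scales of the disturbance

Set $R=16r$ and $\xi=d-d'$, where $d,d'\sim P$ are independent. The index $k$ denotes the scale at which tail probabilities are of order $R^{-k}$.

**Lemma 2.** After a translation of $P$, there are matrices $0\prec\Sigma_1\preceq\Sigma_2\preceq\cdots$ such that, with

$$\|b\|_k^2=b^\top\Sigma_kb,\qquad\mathcal E_k=\{x\mid x^\top\Sigma_k^{-1}x\le4R^k\},$$

the following hold for all $k\ge1$ and $b\in\mathbb R^r$:

(a) $\Pr(d\notin\mathcal E_k)\le4rR^{-k}$;

(b) $\mathbb E[dd^\top;d\in\mathcal E_k]\preceq C\Sigma_k$;

(c) $\mathbb E[\min\{(b^\top\xi)^2,R^k\|b\|_k^2\};\ d,d'\in\mathcal E_{k+1}]\ge\|b\|_k^2/2$.

The proof is in the appendix. A translation changes neither $\Delta$ nor $Z_m$. The ellipsoids are nested, and $\max_{x\in\mathcal E_k}|b^\top x|=2R^{k/2}\|b\|_k$.

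Fix $m\ge\max\{R,2q\}$ and put

$$m_k=mR^{-k},\qquad\bar k=\lfloor\log_Rm\rfloor,\qquad m'=\lfloor m/(2q)\rfloor.$$

Thus $1\le m_{\bar k}<R$. With $\phi$ the characteristic function of $P$, define

$$\Lambda(b,\rho)=\rho\int_0^{1/\rho}|\phi(\omega b)|^{m'}d\omega.$$

Suppose $X$ is a sum of independent terms, $m'$ of which are $b_i^\top d_i$. Then (4) and the arithmetic–geometric mean inequality give

$$Q(X,\rho)\lesssim\max_i\Lambda(b_i,\rho). \tag{8}$$

The next lemma shows that the smoothing effects of two scales multiply. It is in the spirit of the inequalities of Kesten [14] and Halász [15], and is proved in the appendix.

**Lemma 3.** For $b\ne0$, $\rho>0$ and $k,j\in\mathbb N_1^{\bar k}$,

$$\Lambda(b,\rho)\lesssim\Big(m_k^{-1/2}+\frac{\rho}{\sqrt m\,\|b\|_k}\Big)\min\Big\{1,\ m_j^{-1/2}+\frac{\|b\|_{k+1}}{\|b\|_j}\Big\}.$$

**Definition 2.** For an integer $u\ge1$, let $\gamma=R^{-u}$ and $j=\bar k-2u$. The scale $k$ is *$u$-regular* if $2u<k<j$ and

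$$\Sigma_{k+1}\preceq2\Sigma_{k-2u}+\gamma^2\Sigma_j. \tag{9}$$

This property does not involve the matrices in (7).

**Lemma 4.** All but $O(u^2)$ scales in $\mathbb N_1^{\bar k}$ are $u$-regular.

*Proof.* At most $4u+1$ scales violate $2u<k<j$, so we may assume $j>2u+1$. The sequence $D_k=\log_2\det(\Sigma_k+\gamma^2\Sigma_j)$ is nondecreasing, and

$$D_j-D_1\le r\log_2(1+\gamma^{-2})\lesssim u.$$

The eigenvalues of $\Sigma_{k+1}+\gamma^2\Sigma_j$ relative to $\Sigma_{k-2u}+\gamma^2\Sigma_j$ are at least one. If (9) fails, one of them exceeds two, so $D_{k+1}-D_{k-2u}>1$. Over $2u<k<j$, these differences sum to at most $(2u+1)(D_j-D_1)$. ∎

### C. Almost affine behavior on regular scales

**Lemma 5.** Let $h\in\mathcal H_m$, $f=h-h(0)$ and $k\in\mathbb N_1^{\bar k}$.

(a) On $\mathcal E_k$, the function $f$ agrees with a member of $Cm_k^{-1/2}\mathcal F$.

(b) If $k$ is $u$-regular, there is $c\in\mathbb R^r$ with

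$$|f(x)-c^\top x|\lesssim R^{-u/5}m_k^{-1/2}\qquad\text{for all }x\in\mathcal E_k.$$

*Proof.* (a) Let $a_\nu^\top$ be row $\nu$ of $M_0$. Let $\mathcal N$ be the event that $|S_\nu-t_\nu|\le2R^{k/2}\|a_\nu\|_k$ for some $\nu$. Each group contains a matrix whose row $\nu$ has $\|\cdot\|_k$-norm at least $\|a_\nu\|_k/(qr)$. Hence (8) and Lemma 3 give $\Pr(\mathcal N)\lesssim m_k^{-1/2}$. For $x\in\mathcal E_k$,

$$f(x)=\mathbb E\big[\mathbf 1\{M_0x\le t-S\}-\mathbf 1\{0\le t-S\};\ \mathcal N\big],$$

and the right side belongs to $2\Pr(\mathcal N)\mathcal F$.

(b) For $u$ below any fixed constant, (a) allows $c=0$. We may thus assume that $u$ is large in terms of $r,q$. Take $\gamma,j$ from Definition 2 and put

$$k_0=k-2u,\qquad\delta=\gamma^{1/5},\qquad\kappa=m_k^{-1/2}.$$

Then $m_{k_0}^{-1/2}=\gamma\kappa$ and $\kappa\le m_j^{-1/2}\le\gamma$.

*Step 1: a unit for each row.* Define

$$\lambda(b)=R^{k/2}\min\{\|b\|_k/\gamma,\ \|b\|_j\}.$$

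Note that $\lambda(b)\ge R^{k/2}\|b\|_k$. We claim that

$$\lambda(b)\ge1\quad\Longrightarrow\quad\Lambda(b,\gamma)\lesssim\gamma\kappa. \tag{10}$$

Put $\theta=\min\{1,\gamma\|b\|_j/\|b\|_k\}$, so that $\theta\ge\gamma$. The hypothesis gives $\gamma/(\sqrt m\|b\|_k)\le\kappa\theta$. If $\|b\|_{k+1}\le2\|b\|_{k_0}$, then Lemma 3 at scales $k_0,j$ yields

$$\Lambda(b,\gamma)\lesssim\kappa\theta\,(\gamma+\|b\|_k/\|b\|_j)\le2\gamma\kappa.$$

Otherwise, (9) implies $\|b\|_{k+1}\le\sqrt2\,\gamma\|b\|_j$, and Lemma 3 at scales $k,j$ yields (10).

For each row index $\nu$, mark the $m'$ matrices in the list whose row $\nu$ has the largest value of $\lambda$. Rescale inequality $\nu$ so that the smallest of these $m'$ values is one. This preserves $h$ and the covering relations. At most $m/2$ matrices are marked, so at least $m/2$ groups contain none of them. Call these groups *free*. Every row $b^\top$ in a free group has $\lambda(b)\le1$.

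*Step 2: smoothing by the marked terms.* Let $F_0$ be the joint distribution function of the sum of the marked terms. By (8) and (10), each coordinate of this sum puts mass $O(\gamma\kappa)$ on any interval of length $\gamma$. Therefore

$$|F_0(s+y)-F_0(s)|\lesssim\kappa(\|y\|+\gamma)\qquad\text{for all }s,y\in\mathbb R^q.$$

Let $F_1$ be the convolution of $F_0$ with the Gaussian law of covariance $\delta^2I$. Since $\gamma\le\delta$ and derivatives of the Gaussian density integrate to zero,

$$\|F_1-F_0\|_\infty\lesssim\kappa\delta,\qquad\|DF_1\|_\infty\lesssim\kappa,\qquad\|D^3F_1\|_\infty\lesssim\kappa\delta^{-2}. \tag{11}$$

*Step 3: a Gaussian component.* Call a free group *complete* if all its disturbances lie in $\mathcal E_{k_0+1}$. By Lemma 2(a), these independent events each have probability at least $(3/4)^{qr}$. Set

$$J=\lceil\delta^{-2}R^k\rceil\le2\gamma^{8/5}m.$$

For large $u$, Chebyshev's inequality shows that fewer than $J$ groups are complete with probability $O(1/m)$. This is $O(\delta\kappa)$, so we may discard that event.

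Condition on which groups are complete and select the first $J$ of them. Condition also on all unmarked disturbances outside the selected groups. The conditional version of $h$ is then

$$\mathbb EF_0\Big(t'-M_0x-\sum_iv_i\Big),\qquad v_i=M_i(\tilde d_i-\mathbb E\tilde d_i).$$

Here $t'$ is fixed, $i$ runs over the selected groups, and the $\tilde d_i$ are independent with law $P$ conditioned on $\mathcal E_{k_0+1}$. By Lemma 2, their covariance $V$ satisfies $\Sigma_{k_0}/4\preceq V\preceq C\Sigma_k$.

Rows in free groups have $\|b\|_k\le R^{-k/2}$. Thus $\|v_i\|\lesssim\gamma$ and $\mathbb E\|v_i\|^2\lesssim R^{-k}$, so

$$\sum_i\mathbb E\|v_i\|^3\lesssim J\gamma R^{-k}\lesssim\delta^3.$$

Replace $F_0$ by $F_1$. Following Lindeberg, replace the $v_i$ one at a time by $M_ig_i$, with independent $g_i\sim N(0,V)$. The first two moments agree, and $\mathbb E\|M_ig_i\|^3\lesssim\mathbb E\|v_i\|^3$. By Taylor's formula and (11), the conditional version of $h$ equals

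$$H(t'-M_0x)+O(\delta\kappa),\qquad H(s)=\mathbb EF_1\Big(s-\sum_iM_ig_i\Big), \tag{12}$$

uniformly in $x$.

*Step 4: linearization.* Let $\Gamma=2\Sigma_{k_0}+\gamma^2\Sigma_j$, so that $\Gamma\succeq\Sigma_k$ by (9). Split $x\in\mathcal E_k$ linearly as

$$x=x_1+x_2,\qquad x_1=2\Sigma_{k_0}\Gamma^{-1}x,\qquad x_2=\gamma^2\Sigma_j\Gamma^{-1}x.$$

Then

$$x_1^\top(2\Sigma_{k_0})^{-1}x_1+x_2^\top(\gamma^2\Sigma_j)^{-1}x_2=x^\top\Gamma^{-1}x\le4R^k. \tag{13}$$

This gives $|b^\top x_1|\le3R^{k/2}\|b\|_k$ and $|b^\top x_2|\le2\gamma R^{k/2}\|b\|_j$. From $x_2=x-x_1$ we also get $|b^\top x_2|\le5R^{k/2}\|b\|_k$. Hence

$$|b^\top x_1|\le3\lambda(b),\qquad|b^\top x_2|\le5\gamma\lambda(b).$$

Expanding $M_0$ in a free group shows that $\|M_0x_1\|\lesssim1$ and $\|M_0x_2\|\lesssim\gamma$. By (11), replacing $x$ by $x_1$ in (12) costs $O(\gamma\kappa)$.

Put $y=M_0x_1$. Averaging the covering relations of the selected groups gives $y=\sum_iM_i(\vartheta_ix_1/J)$ with $|\vartheta_i|\le1$. A shift of $s$ along $y$ is therefore a shift of the Gaussian variables $g_i$. Gaussian integration by parts, applied to $\partial_yF_1$, yields

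$$\|\partial_y^2H\|_\infty\le\|\partial_yF_1\|_\infty\Big(\sum_i\frac{\vartheta_i^2}{J^2}\,x_1^\top V^{-1}x_1\Big)^{1/2}\lesssim\kappa\sqrt{R^k/J}\le\delta\kappa,$$

where we used (13). Consequently,

$$H(t'-M_0x)-H(t')=-\nabla H(t')^\top M_0x_1+O(\delta\kappa).$$

The main term is linear in $x$. Averaging over the conditioning proves (b). ∎

### D. Summation over the scales

**Proposition 1.** For all $m\ge0$ and $N\ge1$, $\mathbb EZ_m\lesssim((m+1)N)^{-1/2}$.

*Proof.* For $m<\max\{R,2q\}$, use $\mathcal H_m\subseteq\mathcal F$, symmetrization and (5). For larger $m$, let $d_1,\dots,d_N$ now denote the record. Symmetrization gives

$$\mathbb EZ_m\le\frac2N\,\mathbb E\sup_{h\in\mathcal H_m}\Big|\sum_{i=1}^N\sigma_if(d_i)\Big|,\qquad f=h-h(0). \tag{14}$$

Let $u_k$ be the largest $u$ for which $k$ is $u$-regular, with $u_k=0$ if there is none. Put $\delta_k=R^{-u_k/5}$. A scale with $u_k=u$ is not $(u+1)$-regular, so Lemma 4 implies

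$$\sum_{k=1}^{\bar k}\delta_k\le\sum_{k=1}^{\bar k}\delta_k^\alpha\lesssim\sum_{u\ge0}(u+1)^2R^{-\alpha u/5}\lesssim1. \tag{15}$$

For each $h$, take $c_k$ from Lemma 5(b), with $c_k=0$ if $u_k=0$. Set $\mathcal E_0=\emptyset$. On the shell $\mathcal E_k\setminus\mathcal E_{k-1}$, write $f$ as $c_k^\top x$ plus a remainder. This splits the sum in (14) into three parts.

*Points outside $\mathcal E_{\bar k}$.* Their expected number is $O(N/m)$, and $f\in2\mathcal F$. By (5), they contribute $O(\sqrt{N/m})$.

*Remainders.* A linear function bounded by $v$ on $\mathcal E_k$ agrees there with

$$\int_0^v\big(\mathbf 1\{c^\top x\ge s\}-\mathbf 1\{c^\top x\le-s\}\big)\,ds\in2v\mathcal F.$$

By Lemma 5, the remainder on shell $k$ therefore lies in $Cm_k^{-1/2}\mathcal F$ and is bounded by $C\delta_km_k^{-1/2}$. The shell contains $O(NR^{-k})$ points in expectation. Since $\delta_k$ does not depend on $h$, (5) bounds its contribution by a constant times

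$$\delta_k^\alpha m_k^{-1/2}\sqrt{NR^{-k}}=\delta_k^\alpha\sqrt{N/m}.$$

*Linear parts.* Put $Y_k=\sum_i\sigma_id_i\mathbf 1\{d_i\in\mathcal E_k\}$, $c_{\bar k+1}=0$ and $\delta_{\bar k+1}=1$. By summation by parts, the linear parts add up to

$$\sum_{k=1}^{\bar k}(c_k-c_{k+1})^\top Y_k.$$

Both $c_k^\top x$ and $c_{k+1}^\top x$ approximate $f$ on $\mathcal E_k$, so

$$2R^{k/2}\|c_k-c_{k+1}\|_k\lesssim(\delta_k+\delta_{k+1})m_k^{-1/2}.$$

Uniformly in $h$, term $k$ is thus at most $C(\delta_k+\delta_{k+1})m^{-1/2}\|\Sigma_k^{-1/2}Y_k\|$ in absolute value. Lemma 2(b) gives $\mathbb E\|\Sigma_k^{-1/2}Y_k\|^2\lesssim N$.

By (15), the three parts total $O(\sqrt{N/m})$, and (14) proves the claim. ∎

*Proof of Theorem 1.* Fix $h\in\mathcal H_m$ and let $N\to\infty$ in Proposition 1. The central limit theorem gives $\operatorname{Var}_Ph\lesssim1/(m+1)$.

For each power of two $n\le L$, apply (6) to $Z_{n-1}$ with $s_n=\log(2L/(n\beta))$. The failure probabilities sum to at most $\beta$. Outside these events, Lemma 1 and monotonicity give

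$$\Delta\le qr\sum_nnZ_{n-1}\lesssim\sum_n\Big(\sqrt{\frac{ns_n}N}+\frac{ns_n}N\Big)\lesssim\sqrt\tau+\tau,\qquad\tau=\frac{L\log(2/\beta)}N.$$

Since $\Delta\le1$, it follows that $\Delta\lesssim\sqrt\tau$. ∎

## VI. ON THE LIMITS OF SAMPLE-BASED TIGHTENING

For fixed $p$, $r$, $q$ and $\beta\le1/8$, the order in Corollary 1 cannot be improved.

**Proposition 2 (Optimality).** Consider the known scalar error system $e^+=ae+d$ with $0<a\le1$, and $\mathcal X=\{x\le1\}$. Suppose a rule is $\varepsilon$-accurate at step $L$ with probability at least $1-\beta$, for every law on $\{0,1\}$. Then

$$N\ge\frac{(1-p)L}{76\,\varepsilon^2}\log\frac1{4\beta}.$$

*Proof.* Let $P_\pm$ be Bernoulli with parameter $\pi_\pm=1-(p\pm\varepsilon)^{1/L}$, so that $\Pr(e_L=0)=p\pm\varepsilon$. An accurate set contains $z=1$ under $P_+$ and excludes it under $P_-$. The rule thus tests between the two laws with both error probabilities at most $\beta$.

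We have $\pi_+\ge3(1-p)/(4L)$, $1-\pi_+\ge1/2$ and $\pi_--\pi_+\le16\varepsilon/(3L)$. Hence

$$\mathrm{KL}(P_-\|P_+)\le\frac{(\pi_--\pi_+)^2}{\pi_+(1-\pi_+)}\le\frac{76\,\varepsilon^2}{(1-p)L}.$$

The Bretagnolle–Huber inequality [16] says that the two error probabilities sum to at least $\tfrac12e^{-N\,\mathrm{KL}}$. This gives the claim. ∎

Next, suppose a row $g^\top x\le g_0$ is tightened by at most the largest of the $N_\mathrm{S}$ values $g^\top e_l$ computed from the intact sequences. This includes the rule of [1], with any number of discarded samples.

**Proposition 3 (Intact sequences).** Under Assumption 1, every such rule has the following properties.

(a) For the scalar system $e^+=d$, the row $g=1$ and atomless $P$, all $L$ sets are safe with probability at most $(1-p^{N_\mathrm{S}})^L$.

(b) Let the error state consist of the last $L$ disturbances, and let $P$ have a density symmetric about zero. If $N_\mathrm{S}\le rL$, then almost surely some row $g$ has an unsafe set at step $L$.

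*Proof.* (a) At each step, the distribution function of $P$ is below $p$ at all $N_\mathrm{S}$ samples with probability $p^{N_\mathrm{S}}$. The set is then unsafe. These events are independent across steps.

(b) The sampled states $e_L\in\mathbb R^{rL}$ are almost surely linearly independent. Choose $g$ with $g^\top e_L=-1$ for all of them. The tightening is then at most $-1$, while $\Pr(g^\top e_L\le-1)\le1/2<p$. ∎

Thus the quantile rule needs at least order $\log L$ sequences already for one fixed plant and row. It needs more than $rL$ for the simultaneous guarantee. Finally, resampling itself loses horizon independence when $q$ is unrestricted.

**Proposition 4 (Unrestricted polyhedra).** Let $r=1$, $L\to\infty$ and $N=N_\mathrm{S}L$ with $N_\mathrm{S}=o(\log L)$. There are laws on $[0,1]$, depending on $L$, for which $\sup_\Pi|(\hat P^L-P^L)(\Pi)|\to1$ in probability. Here $\Pi$ ranges over convex polyhedra whose indicators are nonincreasing in each coordinate.

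*Proof.* Let $n=\lfloor\log_{16}N\rfloor$. Put mass $p_k=16^{-k}$ at $x_k=1-4^{-k}$ for $k\in\mathbb N_1^n$, and the remaining mass at $x_0=0$. With empirical masses $\hat p_k$, set $W_k=4^k\sqrt N(\hat p_k-p_k)$.

Binomial moments give $\mathbb EW_k^2\ge15/16$ and $\mathbb EW_k^4\le4$. Hölder's inequality then gives $\mathbb E|W_k|\ge0.45$. The Efron–Stein inequality gives $\operatorname{Var}\sum_k|W_k|\le2n$. Hence $\sum_k|W_k|\ge n/3$ with probability tending to one.

Define $\varphi_\pm(x_0)=0$ and $\varphi_\pm(x_k)=4^k(2\pm\operatorname{sign}W_k)$, and interpolate and extrapolate linearly. The $k$th increment lies in $[4^{k-1},12\cdot4^{k-1}]$, while successive gaps shrink by a factor of four. Both functions are therefore convex and increasing. On the event above, one of them, say $\varphi$, satisfies

$$|(\hat P-P)\varphi|\ge\frac{n}{3\sqrt N}.$$

Moreover, $P\varphi^2\le9n$, and $\hat P\varphi^2$ is at most $9\sum_k16^k\hat p_k$, which has mean $9n$.

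Under the two product laws, the means of $\sum_j\varphi(d_j)$ thus differ by at least $Ln/(3\sqrt N)$. Its standard deviations are $O(\sqrt{Ln})$ in probability. The ratio is at least of order $\sqrt{n/N_\mathrm{S}}\to\infty$. Take $t$ midway between the means. By Chebyshev's inequality, the polyhedron $\{\sum_j\varphi(d_j)\le t\}$ proves the claim. ∎

## VII. CONCLUSION

For i.i.d. disturbances of fixed dimension and chance constraints with a fixed number of inequalities, a horizon-independent number of sequences gives accurate tubes for all linear plants at once. At a fixed risk level, the required record has the same worst-case order as for one known scalar plant. The result determines this order only. We have not optimized $C(r,q)$, and the value given by the proof is too large for selecting sample sizes in practice.

## APPENDIX

### A. Proof of Lemma 2

The matrices are scatter estimators of the type studied by Kent and Tyler [17]. Define

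$$T_k(\Sigma)=\mathbb E\frac{\xi\xi^\top}{1+R^{-k}\xi^\top\Sigma^{-1}\xi}.$$

We construct fixed points $\Sigma_k=T_k(\Sigma_k)$. For $W\succ0$, consider

$$\Phi(W)=R\,\mathbb E\log(1+\xi^\top W\xi/R)-\log\det W.$$

Since $\xi$ has a density and bounded support, there is $s>0$ with $\Pr(|v^\top\xi|\ge s)\ge1/2$ for all unit vectors $v$. In terms of the extreme eigenvalues of $W$,

$$\Phi(W)\ge8r\log(1+s^2\lambda_{\max}/R)-(r-1)\log\lambda_{\max}-\log\lambda_{\min}.$$

So $\Phi$ attains its minimum. Stationarity shows that the inverse $\Sigma_1$ of a minimizer is fixed by $T_1$.

The map $T_k(\Sigma)$ is nondecreasing in both $k$ and $\Sigma$, and is bounded by $\mathbb E\xi\xi^\top$. The iterates of $T_{k+1}$ starting from $\Sigma_k$ therefore increase to a fixed point $\Sigma_{k+1}\succeq\Sigma_k$.

Multiplying the fixed-point equation by $\Sigma_k^{-1}$ and taking traces gives

$$\mathbb E\frac{\zeta}{1+R^{-k}\zeta}=r,\qquad\zeta=\xi^\top\Sigma_k^{-1}\xi.$$

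Hence $\Pr(\xi\notin\frac12\mathcal E_k)\le2rR^{-k}$. By Fubini's theorem, we can translate $P$ so that $P(\frac12\mathcal E_1)\ge1/2$. This does not change $\xi$.

(a) If $d\notin\mathcal E_k$ and $d'\in\frac12\mathcal E_1$, then $\xi\notin\frac12\mathcal E_k$. Independence gives the bound.

(b) If $d\in\mathcal E_k$ and $d'\in\frac12\mathcal E_1$, then $\zeta\le9R^k$ and $(b^\top d)^2\le2(b^\top\xi)^2+2R\|b\|_k^2$. The fixed-point equation gives $\mathbb E[\xi\xi^\top;\zeta\le9R^k]\preceq10\Sigma_k$. Thus (b) holds with $C=40+2R$.

(c) Since $(b^\top\xi)^2\le\|b\|_k^2\zeta$,

$$\|b\|_k^2=\mathbb E\frac{(b^\top\xi)^2}{1+R^{-k}\zeta}\le\mathbb E\min\{(b^\top\xi)^2,R^k\|b\|_k^2\}.$$

By (a), $d$ or $d'$ lies outside $\mathcal E_{k+1}$ with probability at most $R^{-k}/2$. That event contributes at most $\|b\|_k^2/2$. ∎

### B. Proof of Lemma 3

Put $y=b^\top\xi$ and

$$\Psi_k(\omega)=m'\,\mathbb E[1-\cos\omega y;\ d,d'\in\mathcal E_{k+1}],\qquad\psi_k=e^{-\Psi_k/8}.$$

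Since $|\phi(\omega b)|^2=\mathbb E\cos\omega y$, we have $|\phi(\omega b)|^{m'}\le e^{-\Psi_k(\omega)/2}$ for every $k$. We first show, by Esseen's averaging method [11], that every interval $I$ satisfies

$$\int_I\psi_k\lesssim|I|\,m_k^{-1/2}+\frac1{\sqrt m\,\|b\|_k}. \tag{16}$$

Let $\pi$ be the law of $y$ after reweighting $(d,d')$ in proportion to the restricted integrand in Lemma 2(c). Put $\mu_y=\max\{m\|b\|_k^2/y^2,\ m_k\}$. Lemma 2(c) and $m'\ge m/(4q)$ give

$$\Psi_k(\omega)\ge\frac1{8q}\int\mu_y(1-\cos\omega y)\,d\pi(y).$$

By Jensen's inequality,

$$\psi_k(\omega)\le\int\exp\Big(-\frac{\mu_y(1-\cos\omega y)}{64q}\Big)d\pi(y).$$

For fixed $y$, the integrand has period $2\pi/|y|$ in $\omega$, and its integral over one period is $O(1/(|y|\sqrt{\mu_y}))$. At most $1+|I||y|$ periods cover $I$. This proves (16), and hence the lemma with the minimum replaced by one.

For the second factor, note that

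$$\sqrt{\Psi_k(\omega)}=\sqrt{m'/2}\ \big\|(e^{i\omega y}-1)\mathbf 1\{d,d'\in\mathcal E_{k+1}\}\big\|_{L^2}.$$

By Lemma 2(b), this function has Lipschitz constant $O(1/\ell)$, where $\ell=1/(\sqrt m\|b\|_{k+1})$. For $\omega,\omega'$ in an interval $I$ of length $\ell$, we thus have $\Psi_k(\omega')\le2\Psi_k(\omega)+C$. Consequently $\max_Ie^{-\Psi_k/4}\lesssim\min_I\psi_k$.

Since $|\phi(\omega b)|^{m'}\le e^{-\Psi_k/4}\psi_j$, inequality (16) at scale $j$ gives

$$\int_I|\phi(\omega b)|^{m'}d\omega\lesssim\Big(\frac1\ell\int_I\psi_j\Big)\int_I\psi_k\lesssim\Big(m_j^{-1/2}+\frac{\|b\|_{k+1}}{\|b\|_j}\Big)\int_I\psi_k.$$

Sum over consecutive intervals covering $[0,1/\rho]$. Their union has length at most $1/\rho+\ell$. Apply (16) at scale $k$ to this union, use $\ell m_k^{-1/2}\le1/(\sqrt m\|b\|_k)$, and multiply by $\rho$. ∎
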